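# When Majority Vote Loses No Samples: Separating Distributed Lion from Signum

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Lion with majority vote sends one bit per parameter in each direction, yet in experiments it performs about as well as full-precision training. We prove that its statistical cost can vanish.

We consider smooth objectives with a global error bound, i.i.d. data, no weight decay, and gradient noise with all moments and a regular density that is positive at zero. With an explicit schedule, the averaged iterate of $N$ workers after $T$ steps has excess risk $(1+o(1))\operatorname{tr}(H^{-1}\Sigma)/(2NT)$. This is the full-precision optimum, including the constant. If the noise is symmetric at the minimizer, the update rule is unchanged and $N$ may be any polynomial in $T$. For skewed noise, one private random sign gives the same result for $N\le T^{3-\delta}$.

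In contrast, Signum with majority vote and $N\ge3$ loses a constant fraction of the samples in Gaussian mean estimation. This holds for every deterministic momentum schedule and every way of using the broadcasts. We also compute the exact loss for fixed momentum coefficients under additive Gaussian noise.

## 1 Introduction

Large models are trained on many machines, and both the data and the bandwidth between machines are expensive. A compression scheme is most useful if it saves bandwidth without requiring more data.

The Lion optimizer (Chen et al., 2023) is easy to compress. Given a stochastic gradient $g_t$, and without weight decay, it computes

$$
\delta_t=\operatorname{sign}\big(\beta_1m_t+(1-\beta_1)g_t\big),\qquad m_{t+1}=\beta_2m_t+(1-\beta_2)g_t,\qquad x_{t+1}=x_t-\epsilon\delta_t. \tag{1}
$$

The case $\beta_1=\beta_2$ is Signum, and $\beta_1=\beta_2=0$ is signSGD. In Distributed Lion (Liu et al., 2024), every worker forms its own $\delta_t$. A server combines these by majority vote (MaVo) or by averaging (Avg).

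Liu et al. find that both variants roughly match full-precision baselines, while their Signum counterparts do worse. Their bounds do not explain either finding. The bounds do not tend to zero with $T$, the one for averaging does not improve with $N$, and no advantage of $\beta_1\ne\beta_2$ is established.

Some loss would be natural. A majority vote returns the sign of a median, and the median of Gaussian data needs $\pi/2$ times as many samples as the mean. We show that Lion can avoid this loss. When $1-\beta_2\ll(1-\beta_1)^2\ll1$, the fresh gradient in (1) acts as a dither. The expected vote is then almost linear in the buffer, and each sample influences many votes through the buffer.

| Method | Avg | MaVo |
|---|---|---|
| signSGD | $\pi/2$ | between $\pi/2$ and $\pi^2/4$ |
| Signum, any fixed $\beta$ | $\ge1.088$ | $\ge1.088$ |
| Signum, any deterministic schedule, $N\ge3$ | not studied | $\ge1+c$ in the worst case |
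| Lion, $(\beta_1,\beta_2)=(0.9,0.99)$ | $\approx1.015$ | $\le1.038$ |
| Lion, schedule (3) | $1$ | $1$ |

*Table 1. Asymptotic squared error in Gaussian mean estimation, relative to the mean of all $NT$ samples.*

Our contributions are as follows.

- Under Assumptions 1–3, both variants of Distributed Lion attain the optimal asymptotic risk with a growing number of workers. The update rule is unchanged for symmetric noise and uses one random sign otherwise (Section 4.1).
- Signum with majority vote cannot do so for $N\ge3$, because its broadcasts do not contain enough information (Section 4.2).
- For fixed coefficients and additive Gaussian noise, we compare Avg, MaVo and Global Lion exactly (Section 4.3).

## 2 Related Work

We review sign-based optimizers first, and then statistical efficiency under limited communication.

**Sign Operation in Optimization.** Bernstein et al. (2018, 2019) introduced majority vote and showed that it reduces variance under unimodal symmetric noise. Sun et al. (2023) and Jiang et al. (2025) use momentum to weaken the assumptions. Jiang and Zhang (2025) analyze a version of Distributed Lion with randomized signs and bounded gradients, and Paz et al. (2026) study voting with adversarial workers. These works treat more general nonconvex objectives than we do. They bound gradient norms up to constants and do not determine the sample cost of the vote.

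Adding artificial noise before taking a sign is a known idea (Chen et al., 2020; Jin et al., 2020; Chen and Wang, 2026). Here the noise comes from Lion's own update. Section 4.3 builds on the arcsine law for clipped noise (Van Vleck and Middleton, 1966) and on the known benefit of oversampling it (Burns and Yao, 1969). Xiao et al. (2025) derive an arcsine covariance for single-worker signSGD. Paquette et al. (2026) compute related lag correlations for Muon with momentum, and Kosson et al. (2024) use a heuristic linear approximation of Lion's sign.

**Distributed Training.** Averaged full-precision SGD has asymptotic covariance $H^{-1}\Sigma H^{-1}$ (Polyak and Juditsky, 1992), which is locally asymptotically minimax (Duchi and Ruan, 2021). Averaging local solutions once also attains it, but in general only for $N=o(T)$ (Zhang et al., 2013; Rosenblatt and Nadler, 2016). Error feedback makes compression a lower-order effect by storing residuals and transmitting scales (Karimireddy et al., 2019; Tang et al., 2019). Distributed Lion does neither.

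The closest efficiency result is by Kipnis and Duchi (2022). If each bit depends on one Gaussian sample and on earlier bits, they show that the factor $\pi/2$ is unavoidable, and that averaged sign descent attains it. They also note that an unrestricted encoder loses nothing. Momentum methods lie between these two models.

## 3 The Distributed Lion

### 3.1 Distributed Training

We minimize $f(x)=\mathbb E f(x;\xi)$ over $\mathbb R^d$, with $d$ fixed. At step $t=0,\dots,T-1$, worker $i$ draws a fresh i.i.d. sample or minibatch $\xi_{i,t}$ and computes $g_{i,t}=\nabla f(x_t;\xi_{i,t})$.

**Notation.** The minimizer is $x^*$, and $f^*=f(x^*)$. We write

$$H=\nabla^2f(x^*),\qquad \zeta(x;\xi)=\nabla f(x;\xi)-\nabla f(x),\qquad g^*_{i,t}=\nabla f(x^*;\xi_{i,t}),\qquad \Sigma=\operatorname{Cov}(g^*_{i,t}).$$

The $k$-th coordinate of $y$ is $y[k]$. A bar over a worker variable denotes its average over workers, and $\mathbb E_t$ conditions on everything before step $t$.

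### 3.2 Distributed Lion

Starting from $m_{i,0}=0$, the algorithm iterates

$$
\begin{aligned}
\delta_{i,t}&=\operatorname{sign}\big(\beta_1m_{i,t}+r_{i,t}(1-\beta_1)g_{i,t}\big),& m_{i,t+1}&=\beta_2m_{i,t}+(1-\beta_2)g_{i,t},\\
\Delta_t&=A(\delta_{1,t},\dots,\delta_{N,t}),& x_{t+1}&=x_t-\epsilon_t\Delta_t.
\end{aligned}\tag{2}
$$

The rule $A$ acts coordinatewise. It is $\frac1N\sum_i\delta_i$ for Avg and $\operatorname{sign}(\sum_i\delta_i)$ for MaVo. A worker whose argument is zero votes $-1$, and a tied majority returns $0$.

The **original** algorithm has $r_{i,t}=1$. The **flipped** algorithm uses independent uniform signs $r_{i,t}$, which require no communication. After a burn-in of $T_0$ steps, both output

$$\hat x=\frac1{T-T_0}\sum_{t=T_0}^{T-1}x_t.$$

For $\mu\in[-1,1]^N$, let $A(\mu)$ be the expected output when the votes are independent with means $\mu_i$. This function is nondecreasing in each $\mu_i$. Put $\psi(y)=A(y,\dots,y)$ and $\gamma=\psi'(0)$. Then $\gamma=1$ for Avg, and $\gamma=\mathbb E|\sum_i\delta_i|$ with uniform signs for MaVo.

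## 4 Theoretical Analysis

We first show that Distributed Lion is efficient, then that Signum is not, and finally treat fixed coefficients. All proofs are in the appendix.

### 4.1 Convergence Analysis

**Assumption 1 (Smoothness and error bound).** The function $f$ is $L$-smooth, has a global minimizer $x^*$ with $H\succ0$, and satisfies for all $x$

$$\|\nabla f(x)\|\ge\|x-x^*\|/L,\qquad \|\nabla f(x)-H(x-x^*)\|\le L\|x-x^*\|^2.$$

**Assumption 2 (Moments).** The noise has mean zero. For every $q<\infty$ and all $x$,

$$\|\zeta(x^*;\xi)\|_{L^q}\le C_q,\qquad\|\zeta(x;\xi)-\zeta(x^*;\xi)\|_{L^q}\le C_q\|x-x^*\|.$$

**Assumption 3 (Density).** Let $F_k(x,y)=\mathbb P(\nabla f(x;\xi)[k]\le y)$. The function $F_k(x^*,\cdot)$ has four bounded derivatives, and its first derivative at zero is $p_k>0$. Moreover, $|F_k(x,y)-F_k(x^*,y)|\le L\|x-x^*\|$ for all $x,y$.

These assumptions allow nonconvex $f$, correlated coordinates, and noise whose law depends on $x$.

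Fix $\kappa\in(0,1/60]$ and put $\Lambda=T^\kappa$. We use the following schedule, which involves no problem constants:

$$
1-\beta_1=\Lambda^{-10},\quad 1-\beta_2=\frac{\Lambda^{14}}T,\quad \epsilon_t=\frac{\Lambda^3}T\max\Big\{\frac1\gamma,\Big(1-\frac{\Lambda^2}T\Big)^t\Big\},\quad T_0=\Big\lceil \frac T\Lambda\Big\rceil. \tag{3}
$$

We consider two cases.

- **(S)** The algorithm is the original one, each coordinate of $\nabla f(x^*;\xi)$ has a symmetric law, and $N\le T^K$ for an arbitrary fixed $K$.
- **(F)** The algorithm is the flipped one, and $N\le T^{3-120\kappa}$. No symmetry is assumed.

The following proposition controls the server uniformly in $N$.

**Proposition 1.** For both rules, $1\le\gamma\le\sqrt N$, and $\psi$ is odd, nondecreasing and $\gamma$-Lipschitz. For MaVo, $\gamma\ge\sqrt{N/2}$. For $y\in[0,1]$ and $|\bar\mu|\le\frac12$,

$$
\psi(y)\ge\tfrac13\min\{1,\gamma y\},\qquad|\psi(y)-\gamma y|\le\gamma Ny^3,\qquad|A(\mu)-\psi(\bar\mu)|\le\frac{4\gamma}{\sqrt N}\cdot\frac1N\sum_i(\mu_i-\bar\mu)^2.
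$$

In the next two theorems $T$ is sufficiently large. Constants may depend on $d,\kappa,K,M,q$, on the constants in the assumptions, and on a bound for $\|x_0-x^*\|$. They do not depend on $N$ or $T$.

**Phase I.** The iterates first approach $x^*$ at a geometric rate.

**Theorem 1 (Phase I).** Let Assumptions 1–3 hold. Run either rule with schedule (3), in case (S) or (F). For every $M$, with probability at least $1-CT^{-M}$,

$$\|x_t-x^*\|\le C\max\Big\{\Big(1-\frac{\Lambda^2}T\Big)^t,\ \frac{\Lambda^9}{\sqrt{NT}}\Big\}\qquad\text{for all }t\le T.$$

**Phase II.** After the burn-in, the votes recover the mean of the gradients, although no gradient is ever transmitted.

**Theorem 2 (Phase II).** In the setting of Theorem 1, let $\hat g=\frac1{T-T_0}\sum_{t=T_0}^{T-1}\bar g^*_t$. For every $q<\infty$,

$$\big\|\hat x-x^*+H^{-1}\hat g\big\|_{L^q}\le\frac{C\,T^{-\kappa}}{\sqrt{NT}}.$$

Consequently, $\sqrt{NT}(\hat x-x^*)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1})$, and

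$$\mathbb Ef(\hat x)-f^*=\big(1+O(T^{-\kappa})\big)\frac{\operatorname{tr}(H^{-1}\Sigma)}{2NT}.$$

In case (S), a budget of $n$ samples can therefore be used with full asymptotic efficiency in $n^\delta$ rounds of voting, for any fixed $\delta\in(0,1]$. The theorem also shows that averaging has exact linear speedup in this setting.

### 4.2 A Lower Bound for Signum

Let $f(x;\xi)=\frac12(x-\xi)^2$ with $\xi\sim\mathcal N(\theta,1)$. This problem satisfies Assumptions 1–3 and the symmetry condition, uniformly over $|\theta|\le1$. For the original Distributed Lion, Theorem 2 therefore gives

$$\sup_{|\theta|\le1}NT\,\mathbb E_\theta(\hat x-\theta)^2\to1.$$

**Theorem 3 (Signum with Majority Vote).** There is an absolute constant $c>0$ such that the following holds for this problem, for all $N\ge3$ and $T\ge1$. Let $\beta_t\in[0,1)$ be any deterministic sequence, and let

$$m_{i,t+1}=\beta_tm_{i,t}+(1-\beta_t)g_{i,t},\qquad\Delta_t=\operatorname{sign}\Big(\sum_i\operatorname{sign}(m_{i,t+1})\Big).$$

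Let each $x_t$ be any function of earlier broadcasts, and let $\hat x$ be any function of all broadcasts. Both may use independent randomness. Then

$$\sup_{|\theta|\le1}\mathbb E_\theta(\hat x-\theta)^2\ge\frac1{(1-c)NT+\pi^2}.$$

The theorem covers every step-size rule based on the broadcasts, as well as weight decay and iterate averaging. The constant $c$ produced by the proof is very small. For fixed $\beta$ and the standard update, the next result gives the actual loss.

### 4.3 Fixed Momentum Coefficients

Lion weights the gradient from $j$ steps ago by $w_0=1-\beta_1$ and $w_j=\beta_1(1-\beta_2)\beta_2^{j-1}$ for $j\ge1$. Define

$$v=\sum_jw_j^2,\qquad\rho_\tau=\frac1v\sum_jw_jw_{j+|\tau|}.$$

Expand $A(\delta)=\sum_{S\subseteq[N]}\hat A(S)\prod_{i\in S}\delta_i$, and put $W_q=\sum_{|S|=q}\hat A(S)^2$. Thus $W_1=\gamma^2/N$.

**Theorem 4 (Fixed Coefficients).** Let Assumption 1 hold, and let the noise be additive $\mathcal N(0,\Sigma)$ with $\sigma_k^2=\Sigma_{kk}>0$. Fix $N$ and $\beta_1,\beta_2\in[0,1)$. Run the original algorithm with $\epsilon=T^{-3/4}$ and $T_0=\lceil T^{7/8}\rceil$. Then $\sqrt{NT}(\hat x-x^*)\Rightarrow\mathcal N(0,H^{-1}\Gamma H^{-1})$, where

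$$
\Gamma_{kl}=\frac\pi2\,v\,\sigma_k\sigma_l\sum_{\tau\in\mathbb Z}\sum_{q\ge1}\frac{W_q}{W_1}\Big(\frac2\pi\arcsin\frac{\rho_\tau\Sigma_{kl}}{\sigma_k\sigma_l}\Big)^q. \tag{4}
$$

Global Lion applies (1) to the full-precision average gradient.

**Corollary 1.** In the setting of Theorem 4,

$$\Sigma\preceq\Gamma^{\rm Global}=\Gamma^{\rm Avg}\preceq\Gamma^{\rm MaVo}.$$

For Signum, $\Gamma_{kk}/\Sigma_{kk}\ge\frac\pi2\ln2>1.088$ under both rules. For Lion with $(0.9,0.99)$ and any $N$, this ratio is approximately $1.015$ for Avg and at most $1.038$ for MaVo.

## 5 Conclusion and Future Work

Under our assumptions, Distributed Lion can use its samples as efficiently as full-precision training. Signum with majority vote cannot, even in one dimension. Our upper bounds are asymptotic in $T$ at fixed dimension, and they do not cover weight decay or heterogeneous data. We also leave open whether the exponent $3$ in case (F) is sharp.

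## A Appendix

The proofs appear in this order:

- the response of the server (A.1);
- Phase I and Phase II (A.2 and A.3);
- the lower bound for Signum (A.4);
- fixed coefficients (A.5).

Sections A.2 and A.3 share their notation. All other auxiliary notation is local to its section.

### A.1 The Response of the Server

**Proof of Proposition 1.** For Avg, $A(\mu)=\bar\mu$ and every claim is immediate.

For MaVo with odd $N$, a vote is decisive exactly when the others tie. Hence

$$\psi'(y)=\gamma(1-y^2)^{\lfloor(N-1)/2\rfloor}.$$

For even $N$, deleting a uniformly random vote preserves the expected majority, so the same formula holds.

In both cases $\gamma=Nb_j$, where $j=\lfloor N/2\rfloor$ and $b_j=\binom{2j}j4^{-j}$. Wallis' inequality $b_j^2\ge1/(\pi(j+\frac12))$ gives

$$
\frac{\gamma^2}N\ge\frac2\pi\quad(N\text{ odd}),\qquad\frac{\gamma^2}N\ge\frac2\pi\cdot\frac N{N+1}\quad(N\text{ even}). \tag{5}
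$$

Since $\gamma=1$ for $N\le2$, we obtain $\gamma\ge\max\{1,\sqrt{N/2}\}$. Cauchy–Schwarz gives $\gamma\le\sqrt N$. The bounds on $\psi$ follow from $\psi'\ge0$ and $\gamma(1-Ny^2/2)\le\psi'(y)\le\gamma$.

Ehm (1991) proves that a sum of independent Bernoulli$(p_i)$ variables is within total variation distance

$$\frac{\sum_i(p_i-\bar p)^2}{(N+1)\bar p(1-\bar p)}$$

of $\mathrm{Bin}(N,\bar p)$. Taking $p_i=(1+\mu_i)/2$ gives $|A(\mu)-\psi(\bar\mu)|\le\frac8{3N}\sum_i(\mu_i-\bar\mu)^2$. Finally, $\frac83\le4\gamma/\sqrt N$. ∎

### A.2 Phase I: Reaching the Statistical Scale

**Proof of Theorem 1.** Write

$$a=1-\beta_1,\qquad\alpha=1-\beta_2,\qquad\eta=\alpha/\Lambda,\qquad\nu=\eta a/\Lambda=\Lambda^2/T,$$

so that $\epsilon_t=\eta a\max\{1/\gamma,(1-\nu)^t\}$. Define

$$R_*=\Lambda^2\sqrt{\alpha/N}=\frac{\Lambda^9}{\sqrt{NT}},\qquad\vartheta=\frac{\sqrt NR_*}a=\frac{\Lambda^{19}}{\sqrt T}\le\Lambda^{-11}.$$

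In particular, $\gamma R_*/a\le\vartheta\le a$.

Let $D(x)=\sqrt{f(x)-f^*}$. By Assumption 1 and the inequality $\|\nabla f\|^2\le2L(f-f^*)$, the quantities $D(x)$, $\|x-x^*\|$ and $\|\nabla f(x)\|$ are comparable, and $D$ is Lipschitz. Set

$$R_0=1+2D(x_0),\qquad R_t=\max\{R_0(1-\nu)^t,R_*\},\qquad\tau=\min\{t\le T:D(x_t)>R_t\},$$

with $\min\emptyset=\infty$. We must show that $\tau=\infty$ with high probability.

Since $\nu\le\alpha/2$,

$$
(1-\alpha)^{t-s}R_s\le(1-\alpha/2)^{t-s}R_t\qquad(s\le t). \tag{6}
$$

Also $(1-\nu)^{T_0}\le e^{-\Lambda}$, and $N$ is at most polynomial in $T$. Hence $R_t=R_*$ and $\epsilon_t=\eta a/\gamma$ for $t\ge T_0$.

**Step 1: Decomposing the buffers.** The buffers of different workers are dependent, because they are computed along the same iterates. We isolate an independent part. Let $e_{i,t}=\zeta(x_t;\xi_{i,t})-g^*_{i,t}$, and write

$$m_{i,t}=b_t+n_{i,t}+o_{i,t}.$$

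The three terms are obtained by applying $\sum_{s<t}\alpha(1-\alpha)^{t-1-s}$ to $\nabla f(x_s)$, $g^*_{i,s}$ and $e_{i,s}$, respectively. The $n_{i,t}$ are i.i.d. over $i$. By (6), $\|b_t\|\le CR_t$ for $t\le\tau$.

Let $h_k(y)=F_k(x^*,y)-F_k(x^*,-y)$. In both cases (S) and (F), this is the mean of $\operatorname{sign}(y+r_{i,t}g^*_{i,t}[k])$. With $\mu_{i,t}=\mathbb E_t\delta_{i,t}$, Assumption 3 gives

$$
\mu_{i,t}[k]=h_k\big(\beta_1m_{i,t}[k]/a\big)+O(\|x_t-x^*\|). \tag{7}
$$

Given the past, the workers vote independently. Thus $\mathbb E_t\Delta_t[k]=A(\mu_{1,t}[k],\dots,\mu_{N,t}[k])$.

The function $h_k$ is odd, nondecreasing and Lipschitz. Its nonlinear part $\varphi_k(y)=h_k(y)-2p_ky$ satisfies

$$|\varphi_k(y)|\le C|y|^3,\qquad|\varphi_k'(y)|\le Cy^2,\qquad\varphi_k(y)=\tfrac16h_k'''(0)y^3+O(y^4).$$

Define

$$\omega_t[k]=\frac aN\sum_i\varphi_k\big(\beta_1n_{i,t}[k]/a\big).$$

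In case (S), $n_{i,t}[k]$ is symmetric, so $\mathbb E\omega_t=0$. In case (F), the third and fourth moments of $n_{i,t}[k]$ are $O(\alpha^2)$, because it is a weighted sum of independent centered variables. Therefore

$$\|\mathbb E\omega_t\|\le\frac{C\alpha^2}{a^3}=\frac{C\Lambda^{58}}{T^2}\le\frac C{\Lambda\sqrt{NT}}.$$

**Step 2: A good event.** For martingale differences $d_s$ and $q\ge2$, the Burkholder and Minkowski inequalities give

$$\Big\|\sum_sd_s\Big\|_{L^q}\le C_q\Big(\sum_s\|d_s\|_{L^q}^2\Big)^{1/2}.$$

We apply this together with (6) and the three bounds

$$\|e_{i,t}\mathbf 1_{t<\tau}\|_{L^q}\le CR_t,\qquad\big\|\varphi_k(\beta_1n_{i,t}[k]/a)\big\|_{L^q}\le C\Big(\frac{\sqrt\alpha}a\Big)^3,\qquad\|\Delta_t-\mathbb E_t\Delta_t\|_{L^q}\le\frac{C\gamma}{\sqrt N}.$$

The last bound follows from conditional independence for Avg, and from boundedness for MaVo.

Now use Markov's inequality with large $q$ and a union bound over polynomially many events. With probability $1-O(T^{-M})$, for all $i$ and all $s\le t\le T$,

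$$
\|n_{i,t}\|\le\Lambda\sqrt\alpha,\qquad\|\bar n_t\|\le\frac{R_*}\Lambda,\qquad\|\omega_t\|\le\|\mathbb E\omega_t\|+\frac{\Lambda\alpha^{3/2}}{a^2\sqrt N}\le\frac C{\Lambda\sqrt{NT}}, \tag{8}
$$

$$
\|o_{i,t}\|\mathbf 1_{t\le\tau}\le\Lambda\sqrt\alpha\,R_t,\qquad\Big\|\sum_{j=T_0}^{T-1}e_{i,j}\mathbf 1_{j<\tau}\Big\|\le\Lambda\sqrt T\,R_*, \tag{9}
$$

$$
\Big\|\sum_{j=s}^{t-1}\epsilon_j(\Delta_j-\mathbb E_j\Delta_j)\Big\|\le\Lambda\epsilon_s\gamma\sqrt{\frac{t-s}N}. \tag{10}
$$

The rest of the proof is deterministic on this event.

**Step 3: The response near the minimizer.** Fix $t$ and $k$, and put $\mu_i^0=h_k(\beta_1n_{i,t}[k]/a)$. By (8),

$$|\mu_i^0|\le\frac{C\vartheta}\Lambda,\qquad|\bar\mu^0|=\frac{|2\beta_1p_k\bar n_t[k]+\omega_t[k]|}a\le\frac{CR_*}{a\Lambda}.$$

Since $\vartheta/\sqrt N=R_*/a$, Proposition 1 yields

$$
\big|A(\mu_1^0+y,\dots,\mu_N^0+y)-\psi(y)\big|\le\frac{C\gamma R_*}{a\Lambda}\qquad(|y|\le\tfrac14). \tag{11}
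$$

**Step 4: Speed and lag.** Define $u_t=\min\{1,\gamma R_t/a\}$ and $v_t=\epsilon_tu_t$. Checking the two branches of $\epsilon_t$ and of $u_t$ gives

$$
\eta aR_t/R_0\le v_t\le\eta R_t,\qquad(1-\nu)^2v_t\le v_{t+1}\le v_t. \tag{12}
$$

For $t<\tau$, equations (7) and (9) give $|\mu_{i,t}[k]-\mu_i^0|\le CR_t/a$. If this bound is at most $\frac14$, monotonicity of $A$ and (11) imply $\|\mathbb E_t\Delta_t\|\le Cu_t$. Otherwise $u_t\ge c$, and the same conclusion is trivial.

Let $B=\lceil1/\alpha\rceil$. For $t-s\le B$, the right side of (10) is at most $B\epsilon_s\gamma R_*/\Lambda\le Bv_s/\Lambda$. Hence

$$
\|x_t-x_s\|\le CBv_s\le CR_s/\Lambda\qquad(s\le t\le\min\{s+B,\tau\}). \tag{13}
$$

Chaining these bounds gives $\|x_t-x_s\|\le C(t-s+B)\eta R_s$ for all $s\le t\le\tau$. By smoothness and (6),

$$\|b_t-\nabla f(x_t)\|\le C\frac\eta\alpha R_t+(1-\alpha)^t\|\nabla f(x_0)\|.$$

Put $t_1=\lceil2\alpha^{-1}\log T\rceil$. For $t\ge t_1$, the last term is at most $CR_t/T$. Together with (9), this gives

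$$
\|m_{i,t}-n_{i,t}-\nabla f(x_t)\|\le CR_t/\Lambda\qquad(t_1\le t<\tau). \tag{14}
$$

**Step 5: Drift.** Let $t_1\le t<\tau$ and $G=\nabla f(x_t)[k]$. We claim that

$$
|G|\ge R_t/\sqrt\Lambda\quad\Longrightarrow\quad\operatorname{sign}(G)\,\mathbb E_t\Delta_t[k]\ge c\min\{1,\gamma|G|/a\}. \tag{15}
$$

Take $G>0$; the other sign is treated in the same way. By (14), $m_{i,t}[k]\ge n_{i,t}[k]+G/2$ for every $i$.

Suppose first that $G\ge\sqrt a$. Then $\beta_1m_{i,t}[k]/a\ge c/\sqrt a$, while $\mathbb E_t\|g_{i,t}\|\le C$. Markov's inequality gives $\mu_{i,t}[k]\ge\frac12$ for all $i$. Thus $\mathbb E_t\Delta_t[k]\ge\psi(\frac12)\ge\frac16$.

Suppose next that $G<\sqrt a$. Then $R_t\le\sqrt\Lambda\,G=o(\min\{1,G/a\})$, so the error in (7) is negligible. The function $h_k$ is nondecreasing and has slope at least $p_k$ near zero. Hence, for a constant $c\le\frac14$,

$$\mu_{i,t}[k]\ge\mu_i^0+c\min\{1,G/a\}.$$

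Monotonicity, (11) and Proposition 1 give

$$\mathbb E_t\Delta_t[k]\ge c'\min\{1,\gamma G/a\}-\frac{C\gamma R_*}{a\Lambda}.$$

The last term is negligible because $G\ge R_*/\sqrt\Lambda$ and $\gamma R_*/a\le\vartheta$. This proves (15).

If $D(x_t)\ge R_t/2$, some coordinate has $|G|\ge cR_t$. By Step 4, the coordinates not covered by (15) contribute at least $-CR_tu_t/\sqrt\Lambda$ to the inner product below. Therefore

$$
D(x_t)\ge R_t/2\quad\Longrightarrow\quad\langle\nabla f(x_t),\mathbb E_t\Delta_t\rangle\ge cR_tu_t. \tag{16}
$$

**Step 6: No exit.** Up to time $t_1+B$, the iterate moves by $O(\eta at_1)=o(1)$, and $R_t=(1-o(1))R_0$. Hence $\tau>t_1+B$.

Suppose that $\tau\le T$, and put $s=\tau-B$. On $[s,\tau]$, both $R_t$ and $v_t$ vary by a factor $1+o(1)$. Since $D(x_\tau)>R_\tau$, (13) shows that $D(x_t)\ge R_t/2$ throughout this interval. Smoothness, (10), (13) and (16) give

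$$f(x_\tau)-f(x_s)\le-cBv_sR_s+C(Bv_s)^2+\frac{CBv_sR_s}\Lambda.$$

By (12) and (13), the right side is at most $-c'B\eta aR_s^2=-c'\Lambda B\nu R_s^2$. Thus

$$D(x_\tau)^2\le(1-c'\Lambda B\nu)R_s^2\le(1-2B\nu)R_s^2\le R_\tau^2.$$

This contradicts the definition of $\tau$. ∎

### A.3 Phase II: Recovering the Mean

**Proof of Theorem 2.** Work on the event (8)–(10), on which $\tau=\infty$. For $t\ge T_0$, the vectors $x_t-x^*$, $\bar m_t$ and $m_{i,t}-n_{i,t}$ are $O(R_*)$. Moreover, $m_{i,t}/a$ and $n_{i,t}/a$ are $O(\vartheta)$.

Let $P=\operatorname{diag}(2\beta_1p_k)$, which has a bounded inverse. Equation (7) and the bound on $\varphi_k'$ give

$$a\bar\mu_t=P\bar m_t+\omega_t+O(\vartheta^2R_*+aR_*).$$

In particular, $\bar\mu_t=O(\vartheta/\sqrt N)$. Also $\mu_{i,t}=O(\vartheta)$ by (7). Proposition 1 therefore gives

$$\|\mathbb E_t\Delta_t-\gamma\bar\mu_t\|\le\frac{C\gamma\vartheta^2}{\sqrt N}=\frac{C\gamma\vartheta R_*}a.$$

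Since $\vartheta\le a$, we obtain

$$
\frac a\gamma\,\mathbb E_t\Delta_t=P\bar m_t+\omega_t+O(aR_*). \tag{17}
$$

We sum (17) over $T_0\le t<T$. The update of $x_t$ and (10) give

$$\frac a\gamma\sum_t\mathbb E_t\Delta_t=\frac{x_{T_0}-x_T}\eta+O\big(a\Lambda\sqrt{T/N}\big).$$

The update of the buffers gives

$$\sum_t\bar m_t=\sum_t\bar g_t-\frac{\bar m_T-\bar m_{T_0}}\alpha.$$

Assumption 1 and (9) give

$$\sum_t\bar g_t=H\sum_t(x_t-x^*)+\sum_t\bar g^*_t+O\big(TR_*^2+\Lambda\sqrt TR_*\big).$$

Combine these three identities, use $\eta\le\alpha$, and divide by $T-T_0$:

$$\|H(\hat x-x^*)+\hat g\|\le C\Big(\frac{R_*}{\eta T}+\frac{a\Lambda}{\sqrt{NT}}+\max_t\|\omega_t\|+aR_*+R_*^2+\frac{\Lambda R_*}{\sqrt T}\Big).$$

After multiplication by $\sqrt{NT}$, the six terms are at most constant multiples of

$$\Lambda^{-4},\quad\Lambda^{-9},\quad\Lambda^{-1},\quad\Lambda^{-1},\quad\Lambda^{18}/\sqrt T,\quad\Lambda^{10}/\sqrt T.$$

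Each is $O(1/\Lambda)$, because $\sqrt T\ge\Lambda^{30}$.

Off the good event, $\|\hat x-x^*\|\le C\Lambda^3$ holds deterministically, and $\hat g$ has bounded moments. Taking $M$ large proves the $L^q$ bound.

The vector $\hat g$ is the mean of $N(T-T_0)=(1-O(1/\Lambda))NT$ i.i.d. centered vectors with covariance $\Sigma$. This gives the limit law. The risk formula follows from

$$f(x)-f^*=\tfrac12(x-x^*)^\top H(x-x^*)+O(\|x-x^*\|^3)$$

and the $L^q$ bound with $q=3$. ∎

### A.4 Signum with Majority Vote

**Proof of Theorem 3.** The broadcasts depend on the data only through the medians of the buffers. A worker that stays above the median can change its samples without affecting them. We use such changes to show that a constant fraction of the Fisher information is hidden.

**Step 1: Reduction to medians.** Split time into segments, starting a new one whenever $\beta_t=0$. Within a segment, unrolling the recursion gives

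$$m_{i,t+1}=\pi_t\sum_{s\le t}w_s(x_s-\xi_{i,s}),$$

with deterministic $\pi_t,w_s>0$. Sums over $s$ start at the beginning of the segment.

Thus $\Delta_t$ is determined by the iterates and by the lower and upper medians, over $i$, of $\sum_{s\le t}w_s\xi_{i,s}$. Condition on the independent randomness. By induction, $\hat x$ is a function of these medians.

Write $\xi=\theta+\zeta$, where $\zeta$ is standard Gaussian in $\mathbb R^{NT}$. Set

$$Y_{i,t}=\sum_{s\le t}w_s\zeta_{i,s},\qquad V_t=\sum_{s\le t}w_s^2.$$

Let $M_t^-\le M_t^+$ be the medians of $(Y_{i,t})_i$, and let $\mathcal M$ collect them over all $t$. For each fixed $\theta$, the output $\hat x$ is a function of $\mathcal M$.

**Step 2: Perturbation directions.** Divide a segment of length $n$ into consecutive blocks $B_j$, with last times $t_j$. The first block is a single time. Block $B_{j+1}$ ends at the first $t$ with $V_t\ge17V_{t_j}$, and is then called complete. If there is no such $t$, it runs to the end of the segment.

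Let $n_j=|B_j|$ and $v_j=\sum_{s\in B_j}w_s^2$. If $B_{j+1}$ exists and is complete, then $v_{j+1}\ge16v_j$, and we define

$$h_j(s)=\mathbf 1_{B_j}(s)-\frac{\sum_{u\in B_j}w_u}{v_{j+1}}\,w_s\mathbf 1_{B_{j+1}}(s).$$

Otherwise, we set $h_j=\mathbf 1_{B_j}$.

In the first case, Cauchy–Schwarz gives $\langle h_j,\mathbf 1\rangle\ge n_j-\frac14\sqrt{n_jn_{j+1}}$ and $\|h_j\|^2\le\frac{17}{16}n_j$. Hence

$$
\sum_j\langle h_j,\mathbf 1\rangle\ge\tfrac34n,\qquad\sum_j\|h_j\|^2\le2n. \tag{18}
$$

Let $I_j$ be the set of times $t$ in the segment with $\sum_{s\le t}w_sh_j(s)\ne0$. In the first case, this sum vanishes from $t_{j+1}$ onward. In both cases, the values $\{V_t:t\in I_j\}$ are therefore covered by two intervals of the form $[u,17u]$, namely those with $u=V_{t_{j-1}}$ and $u=V_{t_j}$. For the first block, only the second interval is needed.

**Step 3: A worker is often above the median.** Define

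$$\chi_{i,j}=\operatorname{clip}_{[0,1]}\ \min_{t\in I_j}\frac{Y_{i,t}-M_t^+}{\sqrt{V_t}}.$$

Each $Y_{i,t}/\sqrt{V_t}$ is 1-Lipschitz in $\zeta$, and so is each of their order statistics over $i$. Hence $\chi_{i,j}$ is 2-Lipschitz. We show that $\mathbb E\chi_{i,j}\ge c_0$ for an absolute constant $c_0>0$.

Since $N\ge3$, at least $\lceil N/2\rceil-1\ge(N-1)/3$ workers other than $i$ lie at or above $M_t^+$. Thus

$$\max_{t\in I_j}\frac{M_t^+}{\sqrt{V_t}}\le Q:=\frac3{N-1}\sum_{i'\ne i}\max_{t\in I_j}\frac{|Y_{i',t}|}{\sqrt{V_t}}.$$

Doob's $L^2$ inequality on the two intervals gives $\mathbb EQ\le3\cdot4\sqrt{17}\le51$. Hence $\mathbb P(Q\le102)\ge\frac12$.

Worker $i$ is independent of $Q$, and $(Y_{i,t})_t$ has the law of $(W(V_t))_t$ for a Brownian motion $W$. Let

$$p=\mathbb P\big(W(s)\ge103\sqrt s\ \text{ for all }s\in[1,17]\big)>0.$$

By scaling, the event that $Y_{i,t}\ge103\sqrt{V_t}$ throughout one of the two intervals has probability at least $p$. Both events are increasing in the independent variables $\zeta_{i,s}$. By Harris' inequality, their intersection has probability at least $p^2$. We may therefore take $c_0=p^2/2$.

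**Step 4: A hidden part of the score.** Let $h_{i,j}\in\mathbb R^{NT}$ be $h_j$ placed in the coordinates of worker $i$. Summing over all workers, segments and blocks, define

$$X(\zeta)=\sum_{i,j}\frac{\chi_{i,j}(\zeta)}{\mathbb E\chi_{i,j}}\,h_{i,j},\qquad U=\langle\zeta,X\rangle-\operatorname{div}X.$$

The field $X$ is bounded and Lipschitz. For Lipschitz $\Phi$, Gaussian integration by parts gives

$$\mathbb E[U\Phi]=\mathbb E\langle X,\nabla\Phi\rangle,\qquad\mathbb EU^2\le\mathbb E\|X\|^2+\mathbb E\|\nabla X\|_{\rm F}^2.$$

Where $\chi_{i,j}>0$, a small move along $h_{i,j}$ changes only values that lie strictly above the upper median. It leaves $\mathcal M$ unchanged. Hence $\mathbb E[U\,G(\mathcal M)]=0$ for every bounded Lipschitz $G$, which implies $\mathbb E[U\mid\mathcal M]=0$.

The score of the full sample is $S=\sum_{i,t}\zeta_{i,t}$. By (18),

$$\mathbb E[US]=\mathbb E\langle X,\mathbf 1\rangle\ge\tfrac34NT.$$

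Each coordinate belongs to the support of at most two $h_{i,j}$. Using (18) again,

$$\|X\|^2\le\frac{4NT}{c_0^2},\qquad\|\nabla X\|_{\rm F}^2\le\frac{16NT}{c_0^2}.$$

Therefore $\tilde S=S-\frac{\mathbb E[US]}{\mathbb EU^2}U$ is centered, and

$$\mathbb E\tilde S^2=NT-\frac{(\mathbb E[US])^2}{\mathbb EU^2}\le(1-c)NT,\qquad c=\frac{c_0^2}{36}.$$

**Step 5: The risk bound.** We follow the proof of the van Trees inequality (Gill and Levit, 1995). Clip $\hat x$ to $[-1,1]$, which cannot increase the risk. Draw $\theta$ from the density $q(\theta)=\cos^2(\pi\theta/2)$ on $[-1,1]$, for which $\mathbb E(q'/q)^2=\pi^2$. Integration by parts in $\theta$ gives

$$\mathbb E\big[(\hat x-\theta)\big(S+q'(\theta)/q(\theta)\big)\big]=1.$$

By Steps 1 and 4, we may replace $S$ by $\tilde S$. Cauchy–Schwarz then gives

$$1\le\mathbb E(\hat x-\theta)^2\cdot\big((1-c)NT+\pi^2\big).\qquad∎$$

### A.5 Fixed Momentum Coefficients

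**Proof of Theorem 4.** Write $g_{i,t}=\nabla f(x_t)+\zeta_{i,t}$, and extend the noise to negative times. Let $\ell=\lceil\log^2T\rceil$, so that $\beta_2^\ell$ decays faster than every power of $T$. For $t\ge\ell$, put $s=t-\ell$ and

$$Z_{i,t}=\sum_{j\ge0}w_j\zeta_{i,t-j},\qquad Z'_{i,t}=\sum_{j=0}^\ell w_j\zeta_{i,t-j},\qquad\tilde\Delta_t=A\big(\operatorname{sign}(\nabla f(x_s)+Z'_{\cdot,t})\big).$$

**Step 1: Freezing the gradient.** The argument of the sign for worker $i$ is

$$\nabla f(x_s)+Z'_{i,t}+O(\ell\epsilon)+\beta_1\beta_2^\ell\big(m_{i,s}-\nabla f(x_s)\big),$$

where the $O(\ell\epsilon)$ bound is deterministic. The vector $Z'_{i,t}$ is independent of the past before $s$, and its coordinates have bounded densities. Hence, on the event $\max_i\|m_{i,s}\|\le T$,

$$
\mathbb E_s\|\Delta_t-\tilde\Delta_t\|\le C\ell\epsilon. \tag{19}
$$

This event fails with probability $O(e^{-cT^2})$, because the true gradients are $O(T^{1/4})$ and the noise is Gaussian.

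Moreover, $\mathbb E_s\tilde\Delta_t=\phi(\nabla f(x_s))$, where $\phi_k(y)=\psi\big(\mathbb E\operatorname{sign}(y+Z'_{1,t}[k])\big)$. This map satisfies

$$y\,\phi_k(y)\ge c\min\{y^2,|y|\},\qquad\phi(y)=Py+O(\|y\|^2+1/T),\qquad P=\gamma\sqrt{\frac2{\pi v}}\operatorname{diag}(\sigma_k^{-1}).$$

**Step 2: Localization.** Let $U=\cosh\sqrt{f-f^*}-1$. The power series of $\cosh$ shows that $\|\nabla U\|$ and the local Lipschitz constant of $\nabla U$ are $O(1+U)$. Since $\cosh y-1\le\min\{y,1\}\sinh y$ for $y\ge0$, Assumption 1 gives

$$\langle\nabla U,\phi(\nabla f)\rangle\ge cU.$$

Replacing $x_t$ by $x_s$ changes $U$ and $\nabla U$ by $O(\ell\epsilon(1+U))$. Also $U(x_t)\le e^{CT}$, so the event excluded from (19) is negligible. It follows that

$$\mathbb EU(x_{t+1})\le(1-c\epsilon)\,\mathbb EU(x_t)+C\ell\epsilon^2.$$

Hence $\mathbb E\|x_t-x^*\|^2\le C\ell\epsilon$ for $t\ge T_0-\ell$.

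**Step 3: Linearization.** For $t\ge T_0$, set

$$d_t=\tilde\Delta_t-A(\operatorname{sign}Z'_{\cdot,t})-\phi(\nabla f(x_s)).$$

Then $\mathbb E_sd_t=0$ and $\mathbb E\|d_t\|^2\le C\,\mathbb E\|\nabla f(x_s)\|\le C\sqrt{\ell\epsilon}$. Terms more than $\ell$ steps apart are orthogonal, so

$$\mathbb E\Big\|\sum_td_t\Big\|^2\le CT\ell\sqrt{\ell\epsilon}=o(T).$$

Next, $\sum_t\Delta_t=(x_{T_0}-x_T)/\epsilon=o_P(\sqrt T)$. The errors from (19) and from replacing $\phi(\nabla f(x_s))$ by $PH(x_t-x^*)$ sum to $O_P(T\ell\epsilon)=o_P(\sqrt T)$. Finally, with probability tending to one, replacing $Z'$ by $Z$ changes no sign. Therefore

$$PH\sum_{t=T_0}^{T-1}(x_t-x^*)=-\sum_{t=T_0}^{T-1}A(\operatorname{sign}Z_{\cdot,t})+o_P(\sqrt T).$$

**Step 4: The covariance.** Consider a centered, bounded, stationary function of an i.i.d. sequence. Suppose its $L^2$ distances to functions of the latest $j$ variables are summable in $j$. Then it obeys the central limit theorem, with covariance equal to the sum of its autocovariances (Billingsley, 1968, Theorem 21.1). For $A(\operatorname{sign}Z_{\cdot,t})$, these distances decay geometrically.

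The pairs $(\operatorname{sign}Z_{i,t}[k],\operatorname{sign}Z_{i,t+\tau}[l])$ are i.i.d. over $i$ and have uniform marginals. By the arcsine law, their correlation is

$$s_\tau=\frac2\pi\arcsin\frac{\rho_\tau\Sigma_{kl}}{\sigma_k\sigma_l}.$$

The expansion of $A$ then gives the autocovariance $\sum_qW_qs_\tau^q$. Multiplying by $N/(P_{kk}P_{ll})=\pi v\sigma_k\sigma_l/(2W_1)$ and summing over $\tau$ yields (4). ∎

**Proof of Corollary 1.** For Avg, only $W_1$ is nonzero. Global Lion is the case of one worker with noise covariance $\Sigma/N$, which gives the same $\Gamma$.

The Taylor coefficients of $\arcsin$ are nonnegative, and $\rho_\tau\ge0$. Entrywise powers of a correlation matrix are positive semidefinite by the Schur product theorem. Thus (4) is a sum of positive semidefinite matrices. Its linear term equals $\Sigma$, because $v\sum_\tau\rho_\tau=(\sum_jw_j)^2=1$. This proves the ordering.

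For Signum with $\beta=e^{-2u}$, we have $v=\tanh u$ and $\rho_\tau=\beta^{|\tau|}$. By concavity of $\tanh$,

$$v\sum_\tau\rho_\tau^q=\frac{\tanh u}{\tanh(qu)}\ge\frac1q,$$

and the bound also holds for $\beta=0$. Expanding $\arcsin$ gives

$$\frac{\Gamma_{kk}}{\Sigma_{kk}}\ge\int_0^1\frac{\arcsin y}y\,dy=\frac\pi2\ln2.$$

For MaVo, $\sum_qW_q$ equals $1$ for odd $N$. For even $N$ it is at most $N/(N+1)$, because a tie is the most likely of the $N+1$ outcomes. By (5),

$$\sum_{q\ge3}\frac{W_q}{W_1}\le\frac\pi2-1.$$

Since $A$ is odd, $W_q=0$ for even $q$. These facts also give the signSGD row of Table 1.

For $(\beta_1,\beta_2)=(0.9,0.99)$, we have $v=0.014070\ldots$ and $\rho_1=0.35035\ldots$, with $\rho_\tau=\rho_1\,0.99^{\tau-1}$ for $\tau\ge1$. Hence

$$\frac{\Gamma^{\rm Avg}_{kk}}{\Sigma_{kk}}=1+v\Big(\frac\pi2-1+2\sum_{\tau\ge1}(\arcsin\rho_\tau-\rho_\tau)\Big)=1.01506\ldots$$

For $k=l$, convexity of $\arcsin$ gives $s_\tau\le0.228\cdot0.99^{\tau-1}$ for $\tau\ge1$. Majority vote therefore adds at most

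$$\frac\pi2\Big(\frac\pi2-1\Big)\,v\,\Big(1+\frac{2\cdot0.228^3}{1-0.99^3}\Big)<0.0228,$$

and the total is below $1.038$. ∎
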